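# Why No State Is Starved in Human-in-the-Loop Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning agent that asks a human for new actions should not neglect forever a state where a better action could be found. Mandel, Liu, Brunskill, and Popović (2017) give such a guarantee for their state selector, Expected Local Improvement (ELI). We present a short, elementary proof of the full guarantee. We bound the score of a state from below by a *product* of posterior samples, whose expectation is a product of posterior means. The strong law of large numbers keeps those means away from zero, and one chain of inequalities finishes the proof. The learning algorithm and the timing of queries are unrestricted. The same proof applies to fixed models and makes the original assumption on transitions unnecessary.

## 1 Introduction

Suppose a tutoring system occasionally asks a teacher to write one more hint, and chooses for itself the situation in which the hint will be used. If it stops asking about some situation too early, no amount of further learning can supply the hint that was never written. That state has been *starved*.

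Mandel et al. (2017) introduced this state selection problem and proposed ELI, which asks for an action where the estimated room for improvement is largest. Their theoretical result (their Lemma 1) says that ELI eventually collects enough actions to support an $\epsilon$-optimal policy. The difficulty lies in the randomness of the estimates. They are built from samples of posteriors that change over time, and the data are collected by an arbitrary learner, which may try some actions endlessly and ignore others.

In this paper we show that the *mean* of each posterior is all one needs to know. We use no tail bounds, posterior concentration, martingale convergence, or Borel–Cantelli lemma, and we do not distinguish actions tried finitely often from those tried infinitely often. The only limit theorems required are the strong law for coin flips and bounded convergence.

## 2 Problem Setup

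We use the setting of Mandel et al. (2017). There are finite sets $\mathcal S$ of states and $\mathcal O$ of outcomes, of sizes $S$ and $O$, and episodes last at most $\tau$ steps. Taking action $a$ at state $s$ produces an outcome $o$ with unknown distribution $\theta_{s,a}$. Known functions then give the reward $R(s,o)$ and the next state $T(s,o)$. Let $r=\max_{s,o}|R(s,o)|$.

Each state has a finite, nonempty, growing list of actions, numbered in order of arrival starting with the initial ones. Between episodes the human may issue a *query*: the agent names a state, and the human adds an action there and possibly elsewhere too. Write $s_k$ for the state named at query $k$, and $n_k(s)$ for the number of actions at $s$ just before that query. The learner's choices and the human's timing may depend in any way on the past, and even on the true model.

As usual, we realize the outcomes by giving each pair $(s,a)$ an infinite sequence of independent draws from $\theta_{s,a}$. The $i$th use of the pair reveals the $i$th entry.

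## 3 Related work

**The original argument** The only earlier proof we know of is that of Mandel et al. (2017). Their sketch observes that the score of a starved state must vanish, so that its estimated value approaches its maximum value, and then states that this has posterior probability zero. We keep their observation about vanishing scores and their use of two outcomes with a common successor. Our contribution is the treatment of the last step, which must exclude a *limit* of zero along a sequence of changing posteriors. Their full proof is in an online appendix that we were unable to consult, so our comparison is with the printed sketch.

**Expected improvement** Showing that the winning score becomes small while the score of a neglected point cannot is an established strategy. Vazquez and Bect (2010) use it for Gaussian process optimization, where their almost sure result rests on martingale convergence.

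**Posterior sampling** May et al. (2012) prove that Thompson sampling and an optimistic variant keep exploring in contextual bandits. Osband, Russo, and Van Roy (2013) condition on a class of models of positive prior probability, as the statement below does. Their analysis uses the fact that a posterior sample has the same law as the true model. We avoid that identity, since it can fail when the human's timing depends on the model. Drawing outcome sequences in advance is a standard device from bandit theory (Lattimore and Szepesvári 2020, Chapter 4).

## 4 Expected Local Improvement Is Non-Starving

### Computing the scores

As in Mandel et al., "ELI" means the version whose value estimates follow BOSS (Asmuth et al. 2009). Fix $c>0$ and an integer $J\ge1$. The prior $f$ makes the outcome distributions independent and $\mathrm{Dirichlet}(c,\dots,c)$. If an action has been used $i$ times and has produced $o$ on $z$ of them, its Dirichlet posterior gives coordinate $o$ the mean

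$$\frac{c+z}{cO+i}.\tag{1}$$

At query $k$, for each state $s$, step $t$, and available action $a$, ELI draws $J$ samples $p_{k,s,t,a,j}$ from the current posterior of $(s,a)$. These draws use fresh randomness and are independent given the history. Working backward from $\hat V_k(\cdot,\tau+1)=0$, with value $0$ after termination, it computes

$$
\begin{aligned}
u_k(s,t,o)&=R(s,o)+\hat V_k(T(s,o),t+1),\\
\hat V_k(s,t)&=\max_{a\le n_k(s),\ j\le J}\ \sum_o p_{k,s,t,a,j}(o)\,u_k(s,t,o),\\
V^{\max}_k(s,t)&=\max_o u_k(s,t,o).
\end{aligned}
$$

The state $s_k$ is any maximizer of the score

$$Y_k(s)=\frac1{n_k(s)+2}\sum_{t=1}^{\tau}\big(V^{\max}_k(s,t)-\hat V_k(s,t)\big).\tag{2}$$

### Bounding the winning score

Let $W_k=Y_k(s_k)$, and put $W_k=0$ if there is no $k$th query. Since $|u_k|\le\tau r$, each summand in (2) lies in $[0,2\tau r]$, so

$$0\le W_k\le \frac{2\tau^2r}{n_k(s_k)+2}.$$

Selecting a state increases its number of actions. Hence, for each $m$, at most $Sm$ queries have $n_k(s_k)\le m$. Thus $W_k\to0$ on every run, and bounded convergence gives, whatever the true model,

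$$\mathbb E[W_k]\to0.\tag{3}$$

### Ruling out starvation

Suppose one outcome at $s$ is strictly worse than another. For a state with few actions, the score can be small only if some sample gives the worse outcome little weight. This involves a minimum of random weights. Because the weights lie in $[0,1]$, their minimum is at least their product, whose expectation we can compute exactly.

**Lemma 1 (Non-starving; Mandel et al. 2017).** *Run ELI with the prior $f$. Let $\epsilon>0$ and $N=N_\epsilon$, and assume the following.*

1. *Once every state has $N$ actions, further actions raise the optimal value of any state by at most $\epsilon$.*
2. *The true model $M=(\theta_{s,a})_{s\in\mathcal S,\,a\le N}$ is drawn from $f(\cdot\mid\mathcal C)$, where $\mathcal C$ is any class of models with $f(\mathcal C)>0$.*
3. *Every state $s$ has outcomes $o_1,o_2$ with $T(s,o_1)=T(s,o_2)$ and $R(s,o_1)\ne R(s,o_2)$.*

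*Then, almost surely, if there are infinitely many queries, from some query onward an optimal policy for the available actions is $\epsilon$-optimal for the full action set.*[^1]

**Proof.** All coordinates of a Dirichlet vector are almost surely positive, and conditioning on $\mathcal C$ preserves this. We may therefore condition on $M$ and treat it as a fixed model with positive entries.

Fix a state $s$. Let $D_k$ be the event that query $k$ occurs and $n_k(s)\le N$, and let $D=\bigcap_kD_k$. By assumption 1 and the finiteness of $\mathcal S$, it suffices to prove $\mathbb P(D)=0$.

*The score dominates a product.* Label the outcomes in assumption 3 so that $\delta=R(s,o_1)-R(s,o_2)>0$. Fix any step $t$ and write $X_{k,a,j}=p_{k,s,t,a,j}(o_2)$. No outcome has $u_k(s,t,o)$ above $V^{\max}_k(s,t)$. The outcome $o_2$ falls short of it by at least $\delta$, since $o_1$ has the same successor. Hence

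$$V_k^{\max}(s,t)-\hat V_k(s,t)\ \ge\ \delta\min_{a,j}X_{k,a,j}\ \ge\ \delta\prod_{a,j}X_{k,a,j},\tag{4}$$

where $a\le n_k(s)$ and $j\le J$. On $D_k$ the left side is at most $(N+2)W_k$, by (2) and the choice of $s_k$.

*The means stay away from zero.* Let $Z_{a,i}$ count the occurrences of $o_2$ among the first $i$ entries of the outcome sequence of $(s,a)$, and put

$$\mu=\min_{a\le N}\ \inf_{i\ge0}\ \frac{c+Z_{a,i}}{cO+i}.$$

For each $a$, the fractions lie in $(0,1]$, and by the strong law they converge almost surely to $\theta_{s,a}(o_2)>0$. Thus $0<\mu\le1$ almost surely. Let $m_{k,a}$ be the mean of $X_{k,a,j}$ given the history before the draws of query $k$. By (1), it is one of these fractions when $a\le N$, so $m_{k,a}\ge\mu$ however often $a$ has been used.

*Take expectations.* For every $k$,

$$
\mathbb E\big[\mathbf 1_D\,\mu^{JN}\big]
\ \le\ \mathbb E\Big[\mathbf 1_{D_k}\prod_{a,j}m_{k,a}\Big]
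\ =\ \mathbb E\Big[\mathbf 1_{D_k}\prod_{a,j}X_{k,a,j}\Big]
\ \le\ \frac{N+2}{\delta}\,\mathbb E[W_k].
\tag{5}
$$

The first inequality holds pointwise: $D\subseteq D_k$, and on $D_k$ the product has at most $JN$ factors. The equality follows by conditioning on the history before the draws, which determines $D_k$ and $n_k(s)$ and leaves the draws independent. The last inequality comes from (4).

The right side of (5) tends to zero by (3), and the left side does not depend on $k$. Since $\mu>0$ almost surely, $\mathbb P(D)=0$. ∎

[^1]: The proof treats each state separately, so $N$ may depend on the state. In particular, if $N_\epsilon$ is meant to count only actions beyond the initial ones, take $N$ to be $N_\epsilon$ plus the number of initial actions at that state.

## 5 Variations

The proof above is complete. We record what else it gives with little or no change.

**Fixed models** Assumption 2 served only to ensure that $\theta_{s,a}(o_2)>0$ for $a\le N$. The conclusion therefore holds for *every* fixed model with this property at each state, whether or not the model was drawn from the prior.

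**No common successor** Choose $t=\tau$ in the proof. Then $u_k(s,\tau,o)=R(s,o)$, so (4) holds wherever $o_1$ and $o_2$ lead. For the score (2), assumption 3 can thus be weakened to the requirement that $R(s,\cdot)$ is not constant at any state.

**Other ways to compute the score** Independence was used only among the draws at a single pair $(s,t)$, so samples may be reused across steps. Under assumption 3 any one step suffices, so the sum in (2) may be restricted to a fixed nonempty set of steps for each state. One may also replace $V_k^{\max}$ by any larger, uniformly bounded quantity, since (3) and (4) remain true.

**Selecting only visited states** The experiments of Mandel et al. restrict selection to states already visited. An arbitrary learner might never visit some state, but almost surely no state that is ever visited is starved. To see this, add to $D_k$ the requirement that $s$ was visited before query $k$, and take $D=\bigcap_{k\ge k_0}D_k$. Then (5) holds for all $k\ge k_0$, so $\mathbb P(D)=0$. A countable union over $k_0$ gives the claim.

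## 6 Conclusion

We have reduced the non-starving guarantee for ELI to the chain (5). The winning score vanishes by counting, while the score of a starved state dominates a product of samples whose means stay away from zero. The factor $\mu^{JN}$ is harmless for a statement about eventual behavior, but it is too small to give a practical bound on the number of queries. Such a bound would need a finer estimate than (4).
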